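# The Price of Breaking the Softmax Bottleneck: A Sharp Hardness Threshold for Monotonic Pointwise Non-linearities

Claude

*Autonomous unpublished manuscript*

## Abstract

Applying an increasing function $f$ to the logits is a cheap way to raise the rank of a Softmax layer. We ask what this does to the problem of finding the best context embedding for a given target distribution, which is convex when $f$ is affine. Let $\Delta(f)$ be the amount by which $f$ fails to be concave plus the amount, on a logarithmic scale, by which $e^f$ fails to be convex. For every efficiently computable, Lipschitz, increasing bijection $f$ and polynomially bounded logits, the cross entropy can be minimized in polynomial time up to an additive error $\Delta(f)+\epsilon$, and any error below $\Delta(f)$ is NP-hard to achieve. Thus Sigsoftmax is tractable although it has spurious local minima, while every non-affine piecewise linear function is hard, even when the word embeddings are fixed in advance. The same number bounds the benefit of $f$: a non-linearity that gains $g$ nats over the worst-case bound for the linear layer has $\Delta(f)\ge g$.

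## 1 Introduction

A neural language model usually ends with a **Linear-Softmax** layer, which turns a context embedding of dimension $d$ into a distribution over $M\gg d$ words. Its matrix of log-probabilities has rank at most $d+1$, a limitation known as the Softmax bottleneck (Yang et al., 2018).

Kanai et al. (2018) raise this rank with *Sigsoftmax*, which passes each logit through one fixed increasing function. Ganea et al. (2019) allow any increasing function and learn it. They call the result the **Linear-Monotonic-Softmax (LMS)** layer, and implement it with piecewise linear increasing functions (PLIF). Evaluating such a layer costs almost nothing extra.

Extra capacity is only useful if the embeddings that exploit it can be found. Ganea et al. (2019, Theorem 2) characterize the least cross entropy that Linear-Softmax can reach on a given target by a convex maximum entropy problem. They give no counterpart for LMS. Later work on the bottleneck has studied representable rankings (Chang & McCallum, 2022) and gradient flow (Godey & Artzi, 2026). We ask three questions: i) for which $f$ can the best embedding still be computed? ii) for the other $f$, exactly how close can one get? iii) can a tractable $f$ improve the worst case of the bottleneck?

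The closest results concern convexity. Sablica et al. (2026) show that a categorical log-likelihood of the LMS form is concave for all designs only in the ordinary logit case. Paninski (2004) observes that the unnormalized Poisson log-likelihood is concave whenever the rate function is convex and log-concave. Aubin & Ekeland (1976) and Udell & Boyd (2016) bound the error of the convex envelope relaxation of a separable problem. Their bounds concern that relaxation and do not exclude better algorithms. Local minima and hardness are also known for single neurons (Auer et al., 1995; Šíma, 2002). We know of no earlier approximation threshold for the LMS likelihood.

Our contributions are the following:

- We determine the best additive error achievable in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$. It is an explicit number $\Delta(f)$, which vanishes exactly when $f$ is concave and $e^f$ is convex.
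- For bi-Lipschitz $f$, the threshold is the same when only the target varies. It therefore applies to every context encoder of polynomial size, however it was trained, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
- On targets for which Linear-Softmax cannot beat the uniform distribution, the largest gain from $f$ lies between $\Delta(f)/2$ and $\Delta(f)$.
- Sigsoftmax has threshold zero, and every non-affine PLIF has a positive threshold. If the last slope of a PLIF exceeds the first, its perplexity is NP-hard to approximate within a power of $M$.

## 2 The LMS Layer

A **link** is an increasing Lipschitz bijection $f:\mathbb R\to\mathbb R$ that can be evaluated to any given number of bits in polynomial time. We fix an integer Lipschitz constant $s\ge1$. The link is **bi-Lipschitz** if, in addition, $f(y)-f(x)\ge s_0(y-x)$ for all $y\ge x$ and some rational $s_0>0$. Adding a constant to $f$ does not change the model, so we assume $f(0)=0$. Logarithms are natural.

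An **instance** consists of word embeddings $w_1,\dots,w_M\in\mathbb Q^d$ (the rows of a matrix $W$), biases $b_i\in\mathbb Q$, and a rational target distribution $P$ on the words. A context embedding $h$ gives the logits $z_i(h)=\langle w_i,h\rangle+b_i$ and the distribution $Q_h(i)\propto e^{f(z_i(h))}$. The cross entropy is

$$
L_f(h)=-\sum_{i=1}^M P_i\,f(z_i(h))+\log\sum_{i=1}^M e^{f(z_i(h))}. \tag{1}
$$

An additive error $G$ in $L_f$ is a factor $e^G$ in perplexity. The instance is **bias-free** if all $b_i=0$, as in Ganea et al. (2019).

We minimize over the cube $[-1,1]^d$; larger cubes are obtained by rescaling $W$. The logits are then bounded by

$$\Lambda=1+\max_i\,\lceil\|w_i\|_1+|b_i|\rceil .$$

An algorithm is **efficient** if its running time is polynomial in $\Lambda$ and the length of the instance. The hard instances for fixed links have $\Lambda=O(\log M)$, and they remain hard if $h$ ranges over all of $\mathbb R^d$.

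## 3 Fitting a Context Embedding – Problem and Insights

**Main question.** Once $W$ and $f$ are fixed, no encoder can do better on a context than the minimizer of (1).

*Given a link $f$, how close to the minimum of $L_f$ can an efficient algorithm get on every instance?*

**Local minima.** One might hope that mild non-linearities keep every local minimum global. This fails already in dimension one.

**Theorem 1.** *Let $f$ be a non-affine $C^2$ link with $f'>0$. Then there is an instance with $d=1$ on which $L_f$ has a local minimum that is not global.*

See Appendix B for the proof. Local minima therefore do not separate easy links from hard ones. We look instead at the two terms of (1). Below, $X$ ranges over real random variables with finitely many values.

**a) The target term.** The first term of (1) is convex if $f$ is concave. We measure the failure of concavity by

$$\Delta_1(f)=\sup_X\ \big[\mathbb E f(X)-f(\mathbb E X)\big].$$

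This is the largest gap between $f$ and its concave envelope, that is, the non-convexity of $-f$ in the sense of Aubin & Ekeland (1976).

**b) The partition function.** The sum inside the logarithm is convex if $e^f$ is convex. We measure the failure of this property by

$$\Delta_2(f)=\sup_X\ \big[f(\mathbb E X)-\log\mathbb E e^{f(X)}\big].$$

Both numbers lie in $[0,\infty]$. We put

$$\Delta(f)=\Delta_1(f)+\Delta_2(f).$$

So $\Delta(f)=0$ if and only if $f$ is concave and $e^f$ is convex. This is Paninski's condition on $e^f$. For a $C^2$ link it reads $-(f')^2\le f''\le0$.

## 4 The Threshold for Monotonic Pointwise Functions

**How close can one get?** We relax each logit to a random variable with the correct mean, and we enumerate approximate values of the partition function. Each value gives a linear program. Both devices are standard in global optimization.

**Theorem 2.** *For every link $f$ and every $\epsilon>0$, there is an efficient algorithm that returns $h\in[-1,1]^d$ with*

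$$L_f(h)\le\min_{[-1,1]^d}L_f+\Delta(f)+\epsilon .$$

*Its running time is also polynomial in $1/\epsilon$.*

The proof is in Appendix C. Our main result is that this guarantee is optimal for every link.

**Theorem 3.** *Let $f$ be a link and let $0\le G<\Delta(f)$. Given an instance with $\Lambda=O(1)$ and a rational number $c$, it is NP-hard to distinguish between the following cases:*

- *(yes) $L_f(h)\le c$ for some $h\in\{0,1\}^d$;*
- *(no) $L_f(h)>c+G$ for all $h\in\mathbb R^d$.*

An algorithm with error below $G$ would distinguish the two cases, because we can evaluate $L_f$ at its output. Repeating every word equally often only shifts $L_f$ by a constant, so the theorem also holds when $d\le M^{\alpha}$, for any fixed $\alpha>0$.

**Corollary 3.1.** *Assume $\mathrm P\ne\mathrm{NP}$. The cross entropy can be efficiently minimized to every fixed accuracy if and only if $f$ is concave and $e^f$ is convex.*

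The proof of Theorem 3, in Appendix D, is a reduction from Label Cover. A label is encoded by a probability vector $y$ and tested by logits $\langle\chi,y\rangle$, where $\chi$ consists of independent copies of $X$. If $y$ is a point mass, the logit is distributed as $X$. If $y$ is spread out, the logit is close to $\mathbb EX$. These are the two sides of the gaps defining $\Delta_1$ and $\Delta_2$.

Tests of this kind go back to Guruswami et al. (2012) and Briët et al. (2015), and Barman et al. (2021) prove a function-dependent threshold for coverage problems. The difficulty here is that $h$ is unconstrained. Every constraint must be enforced by further words, without losing any part of the gap.

**Can an encoder absorb the cost?** In a language model, $W$ is shared between contexts, and one may spend a long time training an encoder for it. This leads to hardness with preprocessing, in the spirit of Bruck & Naor (1990).

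**Theorem 4.** *Let $f$ be a bi-Lipschitz link and let $0\le G<\Delta(f)$. There are matrices $W_1,W_2,\dots$, with $W_m$ computable in time $\mathrm{poly}(m)$ and $\Lambda=O(\log M)$, such that distinguishing the two cases of Theorem 3 is NP-hard on bias-free instances that use these matrices. The input consists only of $m$ in unary, $P$ and $c$.*

**Corollary 4.1.** *Let $f$ be a bi-Lipschitz link, let $0\le G<\Delta(f)$, and assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. There is a sequence of bias-free LMS layers for which no polynomial-size circuits map every target $P$ to an embedding within $G$ of optimal.*

Both are proved in Appendix E. Note that the circuits are given the true target distribution as their input.

**What does the hardness buy?** For the rest of this section, instances are bias-free, their data may be real, and $h$ ranges over $\mathbb R^d$. Call $P$ **balanced** if $\sum_iP_iw_i=\frac1M\sum_iw_i$. By the maximum entropy theorem of Ganea et al. (2019), these are exactly the targets on which Linear-Softmax cannot improve on the trivial cross entropy $\log M$.

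**Theorem 5.** *Let $f$ be a link.*

*i) Let $\Gamma(f)$ be the supremum of $\log M-\inf_hL_f(h)$ over all $M$, $d$, $W$ and balanced $P$. Then $\Delta(f)/2\le\Gamma(f)\le\Delta(f)$.*

*ii) For every $W\in\mathbb R^{M\times d}$ there is a target $P$ with*

$$\inf_h \mathrm{KL}(P\,\|\,Q_h)\ \ge\ \log\frac{M}{d+1}-\Delta(f).$$

See Appendix F. For affine $f$, part ii) is due to Rauh (2011). He also shows that when $d+1$ divides $M$, a partition of the words into equal blocks gives a linear model with worst-case error exactly $\log\frac M{d+1}$. A link that improves this value by $g$ nats must have $\Delta(f)\ge g$. By Theorem 3, it is then NP-hard to fit within any error below $g$.

## 5 Examples

### 5.1 Sigsoftmax

Up to a constant, Sigsoftmax uses $f(x)=2x-\log(1+e^x)$. Here $1<f'<2$ and $-\frac14\le f''<0$, so $\Delta(f)=0$. It has spurious local minima by Theorem 1, yet it can be fitted to any accuracy by Theorem 2. By Theorem 5, it gains nothing on balanced targets, even though it raises the rank.

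### 5.2 PLIF

By a PLIF we mean a continuous function with finitely many linear pieces, positive slopes and rational parameters, whose outer pieces extend to infinity. It is a bi-Lipschitz link.

**Theorem 6.** *Let $f$ be a non-affine PLIF with leftmost slope $s_-$ and rightmost slope $s_+$.*

*i) If $s_-\ge s_+$, then $0<\Delta(f)<\infty$.*

*ii) If $f$ has one knot and $\kappa=s_-/s_+>1$, then $\Delta(f)=\theta-1-\log\theta$, where $\theta=\frac{\log\kappa}{\kappa-1}$.*

*iii) If $s_-<s_+$, then $\Delta(f)=\infty$, and the conclusion of Theorem 4 holds with $G=\alpha\log M$ for some $\alpha=\alpha(f)>0$.*

The proof is in Appendix G. The order in iii) is optimal, since $h=0$ has cross entropy $\log M$ on any bias-free instance.

| Link | Threshold for the perplexity ratio |
|---|---|
| Affine | $1$ |
| Sigsoftmax | $1$ |
| $\min(2x,x)$, formed by the asymptotes of Sigsoftmax | $2/(e\log2)\approx1.061$ |
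| $\min(10x,x)$ | $\approx1.857$ |
| $\max(\kappa x,x)$, any rational $\kappa>1$ | $M^{\Theta(1)}$ |

*Table 1: Best ratio achievable efficiently on bias-free instances, assuming $\mathrm P\neq\mathrm{NP}$.*

### 5.3 A learned link

Optimizing $f$ together with $h$ does not restore tractability. This follows from the known hardness of learning halfspaces, as shown in Appendix H.

**Theorem 7.** *Fix any constant $G\ge0$. Given a bias-free instance and a rational $c$, it is NP-hard to distinguish whether $L_f(h)\le c$ for some PLIF $f$ and some $h$, or $L_f(h)>c+G$ for all increasing $f$ and all $h$.*

## 6 Conclusion

A single number $\Delta(f)$ determines how accurately an LMS layer can be fitted in polynomial time, and it bounds how much the layer can gain in the worst case. The links that remain tractable are exactly those that gain nothing on the targets that Linear-Softmax cannot distinguish from uniform.

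These are worst-case statements with growing $d$, and they do not predict performance on natural text. They also leave open the thresholds for training $W$, and for bounded non-linearities such as the sigmoid networks of Ganea et al. (2019).

## Appendix A. Weighted Instances

In a **weighted instance**, each word also has a positive rational weight $\mu_i$. We write

$$F(h)=\sum_iP_if(z_i(h)),\qquad Z(h)=\sum_i\mu_ie^{f(z_i(h))},\qquad \ell=\log Z-F.$$

Let $R$ be a common denominator of the weights. Replacing word $i$ by $R\mu_i$ copies that share its target mass gives an ordinary instance with

$$M=R\sum_i\mu_i,\qquad L_f=\ell+\log R. \tag{2}$$

The **mixture** of several weighted instances, with positive coefficients $\alpha_k$ summing to one, contains all their words. The targets and weights of the $k$-th instance are multiplied by $\alpha_k$. Then

$$F=\sum_k\alpha_kF_k,\qquad Z=\sum_k\alpha_kZ_k,\qquad \ell\ge\sum_k\alpha_k\ell_k, \tag{3}$$

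where the inequality is concavity of the logarithm.

## Appendix B. Proof of Theorem 1

Let $k=f''/(f')^2=-(1/f')'$. If $k$ were constant, then $1/f'$ would be affine and positive on $\mathbb R$, hence constant, and $f$ would be affine. So there are $x_0,x_1$ with $k(x_0)<k(x_1)$. Put $a_j=1/f'(x_j)$ and

$$\ell_0(h)=f(x_0+a_0h)-f(x_1+a_1h).$$

Then $\ell_0'(0)=0$ and $\ell_0''(0)=k(x_0)-k(x_1)<0$. Choose $r'\in(0,1)$ with $\ell_0(r')<\ell_0(0)$. Then choose $r\in(0,\frac12)$ so small that $\ell_0$ is strictly increasing on $[-2r,0]$ and $\ell_0(-2r)>\ell_0(r')$.

Take three words with logits $x_0+a_0h$, $\,x_1+a_1h$ and $-B(h+\frac32r)$, and with weights $1$, $1/B$ and $1$. Put all target mass on the second word. We have $\ell\ge\ell_0$ everywhere. As $B\to\infty$, $\ell\to\ell_0$ at the points $-r,0,r'$, while $\ell(-2r)\to\infty$. So for a large integer $B$,

$$\ell(-r)<\min\{\ell(-2r),\ell(0)\},\qquad \min_{[-2r,0]}\ell>\ell(r').$$

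These strict inequalities survive a small perturbation that makes the data rational. The first gives a local minimum in $(-2r,0)$, and the second shows that it is not global. Now apply (2). ∎

## Appendix C. Proof of Theorem 2

Assume $\Delta(f)<\infty$, and use $F$ and $Z$ with unit weights. We obtain error $\Delta(f)+9\epsilon$ for rational $\epsilon\in(0,1)$, which suffices.

Let $\mathcal X$ be a uniform grid on $[-\Lambda,\Lambda]$ that includes the endpoints, has mesh at most $\epsilon/s$, and has $O(s\Lambda/\epsilon)$ points. For $x\in\mathcal X$, compute rationals $\phi_x$ and $\psi_x>0$ with

$$|\phi_x-f(x)|\le\epsilon,\qquad|\log\psi_x-f(x)|\le\epsilon.$$

They need $O(s\Lambda+\log(1/\epsilon))$ bits. For $\zeta>0$, consider the following linear program in $h\in[-1,1]^d$ and $\nu_{ix}\ge0$:

$$
\max\sum_{i,x}P_i\nu_{ix}\phi_x\quad\text{subject to}\quad
\sum_x\nu_{ix}=1,\quad\sum_x\nu_{ix}x=z_i(h)\ \ (\forall i),\quad\sum_{i,x}\nu_{ix}\psi_x\le\zeta .
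$$

Solve it for $O(s\Lambda/\epsilon)$ rational values of $\zeta$ whose logarithms meet every subinterval of length $\epsilon$ of $[\log M-s\Lambda,\ \log M+s\Lambda+3\epsilon]$. Evaluate $L_f$ to accuracy $\epsilon$ at each resulting $h$, and return the best one.

Let $h^*$ minimize $L_f$ on the cube. One of our values satisfies

$$\log Z(h^*)+2\epsilon\le\log\zeta\le\log Z(h^*)+3\epsilon.$$

Write each $z_i(h^*)$ as a convex combination of its two neighbouring grid points. This gives a feasible solution for that $\zeta$, with value at least $F(h^*)-2\epsilon$.

Let $(h,\nu)$ be an optimal solution for that $\zeta$. Each $\nu_i$ is the law of a random variable with mean $z_i(h)$. By the definition of $\Delta_1$, the value of the solution is at most $F(h)+\Delta_1+\epsilon$. By the definition of $\Delta_2$, we have $\zeta\ge e^{-\Delta_2-\epsilon}Z(h)$. Therefore

$$F(h)\ge F(h^*)-\Delta_1-3\epsilon,\qquad\log Z(h)\le\log Z(h^*)+\Delta_2+4\epsilon .$$

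So $L_f(h)\le L_f(h^*)+\Delta(f)+7\epsilon$. The final selection loses at most $2\epsilon$ more. ∎

## Appendix D. Proof of Theorem 3

We use the following consequence of the PCP and parallel repetition theorems.

**Label Cover** (Arora et al., 1998; Raz, 1998). *For every $\gamma>0$ there is an integer $q$ for which the following problem is NP-hard. The input is a bipartite multigraph with $m$ edges and a map $\pi_e:[q]\to[q]$ for each edge $e=(u,v)$. A labeling of the vertices by $[q]$ satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. One must distinguish (yes) some labeling satisfies every edge, from (no) every labeling satisfies at most $\gamma m$ edges.*

We say that a reduction to weighted instances has **gap $g$** if, for some number $F_*$ that can be efficiently approximated:

- in the yes case, some $h\in\{0,1\}^d$ has $F(h)=F_*$ and $Z(h)\le1$;
- in the no case, $\ell(h)\ge-F_*+g$ for all $h\in\mathbb R^d$.

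It suffices to find a reduction with gap $g>G$ for which $M$ in (2) is polynomial. We then take a rational $c$ in $[\log R-F_*,\ \log R-F_*+g-G)$.

**Parameters.** Let $A\ge1$ be an integer. Let $X_1,X_2$ take finitely many rational values in $[-A,A]$, with rational probabilities. Put

$$F_0=\mathbb Ef(X_1),\quad Z_0=\mathbb Ee^{f(X_2)},\quad c_0=f(\mathbb EX_2)-f(\mathbb EX_1),\quad J=F_0+c_0-\log Z_0 .$$

Thus $J$ is the sum of the two gaps that define $\Delta_1$ and $\Delta_2$.

Fix a rational $\epsilon\in(0,1)$. Let $\delta=\epsilon^2/4$ and $\gamma=\epsilon^3/2$, and take the corresponding $q$. Let $\Sigma\subset\mathbb R^q$ be the probability simplex. For $\pi:[q]\to[q]$, let $\pi x$ denote the push-forward of $x$, and define

$$r_\pi(x,y)=\min_{x'\in\Sigma}\big(\|x-x'\|_1+\|y-\pi x'\|_1\big).$$

This is the $\ell_1$ distance to a rational polytope. By linear programming duality, it is the maximum of a finite set $\Xi_\pi$ of rational affine functions. Let $n=\max_\pi|\Xi_\pi|$, which depends only on $q$.

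Put $\lambda=8^{sA}\ge e^{2sA}$. Since $f(x)\to-\infty$ as $x\to-\infty$, we can choose an integer $B$ with

$$B\ge4A/\delta,\qquad\lambda n\,e^{f(-B\delta/2)}\le\epsilon e^{-sA}. \tag{4}$$

**The block of an edge.** The vector $h$ consists of $x_u\in\mathbb R^q$ for each left vertex and $y_v\in\mathbb R^q$ for each right vertex. For $k=1,2$, let $\chi_k\in\mathbb R^q$ have independent coordinates distributed as $X_k$. The **block** of an edge $e=(u,v)$ is the following weighted instance.

| Words | Logit | Target mass | Weight |
|---|---|---|---|
| one for each value $\chi$ of $\chi_1$ | $\langle\chi,y_v\rangle$ | $\Pr[\chi_1=\chi]$ | $\frac\epsilon\lambda\Pr[\chi_1=\chi]$ |
| one for each value $\chi$ of $\chi_2$ | $\langle\chi,y_v\rangle$ | $0$ | $\Pr[\chi_2=\chi]$ |
| one for each $\xi\in\Xi_{\pi_e}$ | $B(\xi(x_u,y_v)-\delta/2)$ | $0$ | $\lambda$ |

Write $F_e,Z_e,\ell_e$ for its functions.

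**Lemma 8.** *In the yes case, some $h\in\{0,1\}^d$ has $F_e(h)=F_0$ and $Z_e(h)\le(1+2\epsilon)Z_0$ for every edge. In the no case, every $h\in\mathbb R^d$ satisfies*

$$\frac1m\sum_e\ell_e(h)\ge c_0-8sA\epsilon.$$

*Proof.* In the yes case, let $x_u$ and $y_v$ be the indicator vectors of a satisfying labeling. Then $\langle\chi_k,y_v\rangle$ is distributed as $X_k$, so $F_e=F_0$. Also $r_{\pi_e}(x_u,y_v)=0$, so every logit in the third row is at most $-B\delta/2$. By (4) and $Z_0\ge e^{-sA}$,

$$Z_e\le\frac\epsilon\lambda e^{sA}+Z_0+\epsilon e^{-sA}\le(1+2\epsilon)Z_0.$$

In the no case, fix $h$. For an edge $e=(u,v)$, write $r=r_{\pi_e}(x_u,y_v)$.

*Edges with $r>\delta$.* Some logit in the third row equals $B(r-\delta/2)\ge Br/2$. Every logit in the first row is at most

$$A\|y_v\|_1\le A(1+r)\le2Ar/\delta\le Br/2.$$

As $f$ is increasing, $\log Z_e\ge\log\lambda+F_e$. Hence $\ell_e\ge2sA\ge c_0$.

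*Edges with $r\le\delta$.* Let $x'$ attain the minimum defining $r$, and let $y'=\pi_ex'\in\Sigma$. The variable $\langle\chi_k,y'\rangle$ has mean $\mathbb EX_k$ and variance at most $A^2\|y'\|_2^2$. It differs from $\langle\chi_k,y_v\rangle$ by at most $A\delta$. Therefore

$$\big|\mathbb Ef(\langle\chi_k,y_v\rangle)-f(\mathbb EX_k)\big|\le sA(\|y'\|_2+\delta),\qquad k=1,2.$$

Keeping only the second row and applying Jensen's inequality gives $\log Z_e\ge\mathbb Ef(\langle\chi_2,y_v\rangle)$. Hence

$$\ell_e\ge c_0-2sA(\|y'\|_2+\delta). \tag{5}$$

Call such an edge *concentrated* if $\|y'\|_2>\epsilon$. By (5), $\ell_e\ge c_0-4sA$ on concentrated edges. On all other edges, $\ell_e\ge c_0-4sA\epsilon$. It remains to show that at most $\epsilon m$ edges are concentrated.

For each vertex, choose a point $\hat x_u$ or $\hat y_v$ of $\Sigma$ that is nearest in $\ell_1$ to $x_u$ or $y_v$. Draw the labels independently from these distributions. On a concentrated edge, the triangle inequality gives

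$$\|\hat x_u-x'\|_1+\|\hat y_v-y'\|_1\le2\|x_u-x'\|_1+2\|y_v-y'\|_1\le2\delta.$$

Push-forward does not increase the $\ell_1$ norm, so this edge is satisfied with probability

$$\langle\pi_e\hat x_u,\hat y_v\rangle\ge\|y'\|_2^2-2\delta\ge\epsilon^2/2 .$$

The expected number of satisfied edges is at most $\gamma m$. So there are at most $2\gamma m/\epsilon^2=\epsilon m$ concentrated edges. ∎

We return to the theorem. Choose a rational $\zeta$ with $(1+2\epsilon)Z_0\le\zeta\le e^{3\epsilon}Z_0$. From now on, all block weights are divided by $\zeta$. With $g=J-11sA\epsilon$, Lemma 8 gives

$$
\text{(yes)}\quad F_e=F_0,\ Z_e\le1\ \text{ for all }e;\qquad\qquad
\text{(no)}\quad\frac1m\sum_e\ell_e\ge-F_0+g. \tag{6}
$$

By (3), the uniform mixture of the $m$ blocks has gap $g$.

Since $G<\Delta(f)$ and $f$ is continuous, we can choose $X_1,X_2$ with rational data and $J>G$. This fixes $A$. We then choose $\epsilon$ so that $g>G$. All parameters are now constants. Hence $\Lambda=O(1)$, the total weight is $O(1)$, and the weights have a common denominator $O(m)$. By (2), $M=O(m)$. ∎

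## Appendix E. Proof of Theorem 4

We first show that three bias-free words can hold a variable at the value $1$.

**Lemma 9.** *Let $f$ be bi-Lipschitz. Consider a weighted instance in variables $(h,t)$, in which the coefficient of $t$ in every logit has absolute value at most an integer $\beta\ge1$. For a rational $\eta\in(0,1)$, put*

$$C=\lceil2s\beta/(\eta s_0)\rceil,\qquad D=\lceil2sC/s_0\rceil.$$

*Choose powers of two $\mu_C,\mu_D$ such that $\mu_Ce^{f(C)}$ and $\mu_De^{f(D)}$ lie in $[\frac14,1]$. Mix the instance, with coefficients $1-\eta$ and $\eta$, with three words that have logits $0,Ct,Dt$, target masses $0,1,0$ and weights $1,\mu_C,\mu_D$. The mixture satisfies*

$$F'(h,1)=(1-\eta)F(h,1)+\eta f(C),\qquad Z'(h,1)\le(1-\eta)Z(h,1)+3\eta,$$

*and, for all $h$ and $t$,*

$$\ell'(h,t)\ge(1-\eta)\,\ell(h,1)-\eta f(C)-\eta\log4 .$$

*Proof.* The first two claims follow from (3). The loss of the three new words is

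$$p(t)=\log\big(1+\mu_Ce^{f(Ct)}+\mu_De^{f(Dt)}\big)-f(Ct).$$

For $t\le1$, keeping the first summand gives $p(t)\ge-f(C)+s_0C(1-t)$. For $t\ge1$, keeping the last summand gives

$$p(t)\ge f(Dt)-f(D)-\log4-f(Ct)\ge-f(C)-\log4+(s_0D-sC)(t-1).$$

Since $s_0D-sC\ge sC\ge s_0C$, in both cases

$$p(t)\ge-f(C)-\log4+s_0C|t-1|.$$

Moving $t$ to $1$ changes each of $F$ and $\log Z$ by at most $s\beta|t-1|$. So $\ell(h,t)\ge\ell(h,1)-2s\beta|t-1|$. The last claim now follows from (3) and $\eta s_0C\ge2s\beta$. ∎

We start from the normalized blocks satisfying (6). Let the integer $\Lambda_0$ bound $\|w_i\|_1+|b_i|$ in every block, and let $\omega$ bound the total weight of a block. Fix a rational $\eta\in(0,1)$.

**Step 1: a vocabulary that depends only on $m$.** After deleting isolated vertices, we may index each side of the graph by a subset of $[m]$. The $j$-th edge is then one of the $m^3q^q$ tuples $e=(j,u,v,\pi)$. Call the $m$ tuples that occur in the input *active*. We use variables $x_u,y_v$ for all $u,v\in[m]$, and a new variable $t_e$ for every tuple.

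Choose an integer $S\ge\Lambda_0$, with $S=O(\Lambda_0+\log m+\log(\omega+2))$, such that

$$m^3q^q(\omega+2)\,e^{-s_0(S-\Lambda_0)}\le\eta. \tag{7}$$

For every tuple $e$, active or not, take its block and add $S(t_e-1)$ to each logit. Apply Lemma 9 to $t_e$ with $\beta=S$, and multiply all weights by $1/m$.

The vocabulary consists of all these words, with one change. The constant words introduced by Lemma 9 are replaced by a single word with logit $0$ and weight $\eta$. This equals the combined weight of the $m$ active copies. The target is the average of the targets of the active blocks. Only the target depends on the graph.

In the no case, discarding the inactive words can only decrease $Z$, and it leaves the uniform mixture of the active blocks. Put $F_*=(1-\eta)F_0+\eta f(C)$. By (3), Lemma 9 and (6),

$$\ell\ge-F_*+(1-\eta)g-\eta\log4 .$$

In the yes case, use the embedding from (6) and set unused vertex variables to zero. Put $t_e=1$ for active tuples and $t_e=0$ for the others. Then $F=F_*$, and the active words together with the constant word contribute at most $1+2\eta$ to $Z$.

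In an inactive block, the original words have logits at most $\Lambda_0-S$. The two added words have logit $0$ and weight at most $e^{-s_0S}$ each, because $C,D\ge S$. By (7), all inactive words together contribute at most $\eta$. Dividing all weights by $1+3\eta$ therefore gives a reduction with gap $(1-\eta)g-5\eta$.

**Step 2: removing the biases.** Replace every bias $b$ by $bt$, where $t$ is one new variable. Apply Lemma 9 with $\beta=\Lambda_0+S$, and divide all weights by $1+2\eta$. In the yes case we set $t=1$. A gap $g'$ becomes at least $(1-\eta)g'-4\eta$. The resulting instance is bias-free, its words and weights depend only on $m$, and its gap is at least

$$(1-\eta)^2g-9\eta. \tag{8}$$

Choose the blocks so that $g>G$, and then a constant $\eta$ so that (8) exceeds $G$. All values of $S,C,D$ are $O(\log m)$. Hence the powers of two in Lemma 9 are at least $1/\mathrm{poly}(m)$, and the weights have a polynomial common denominator and a polynomial sum. Equation (2) gives $W_m$, with $m\le M\le\mathrm{poly}(m)$ and $\Lambda=O(\log m)$. ∎

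*Proof of Corollary 4.1.* Apply Theorem 4 with some $G'\in(G,\Delta(f))$. Circuits with error at most $G$ produce a loss of at most $c+G$ in the yes case, and a loss above $c+G'$ in the no case. Evaluating this loss would give polynomial-size circuits for an NP-hard problem. ∎

## Appendix F. Proof of Theorem 5

i) We claim that

$$\Gamma(f)=\sup\big\{\mathbb Ef(X_1)-\log\mathbb Ee^{f(X_2)}\ :\ \mathbb EX_1=\mathbb EX_2\big\}, \tag{9}$$

where $X_1$ and $X_2$ take finitely many values.

Given a balanced $P$ and an embedding $h$, let $X_1$ be the logit of a word drawn from $P$, and let $X_2$ be the logit of a uniformly random word. Their means agree, and the expression in (9) equals $\log M-L_f(h)$. This proves "$\le$".

Conversely, take $X_1,X_2$ with equal means. By continuity we may assume that their probabilities are rational, translating $X_2$ slightly to keep the means equal. For rational $\rho\in(0,1)$, the law $\rho\,\mathrm{law}(X_1)+(1-\rho)\,\mathrm{law}(X_2)$ is the empirical law of a finite list $w_1,\dots,w_M\in\mathbb R$. The law of $X_1$ defines a balanced target on this list. As $\rho\to0$, the value $\log M-L_f(1)$ tends to the expression in (9). This proves the claim.

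Adding and subtracting $f(\mathbb EX_1)$ in (9) shows that $\Gamma\le\Delta_1+\Delta_2$. Taking $X_2$ constant gives $\Gamma\ge\Delta_1$, and taking $X_1$ constant gives $\Gamma\ge\Delta_2$.

ii) By Carathéodory's theorem, $\frac1M\sum_iw_i$ is a convex combination of at most $d+1$ of the $w_i$. Its coefficients form a balanced target $P$ with entropy $H(P)\le\log(d+1)$. By i), for every $h$,

$$\mathrm{KL}(P\|Q_h)=L_f(h)-H(P)\ge\log M-\Delta(f)-\log(d+1).\qquad∎$$

## Appendix G. Proof of Theorem 6

i) Take a knot $x_0$ with left slope $a$ and right slope $b\ne a$. Let $X=x_0\pm t$ with equal probabilities. For small $t>0$,

$$\mathbb Ef(X)-f(x_0)=\frac{(b-a)t}2,\qquad f(x_0)-\log\mathbb Ee^{f(X)}=\frac{(a-b)t}2+O(t^2).$$

One of these is positive, so $\Delta(f)>0$.

The function $f$ is within a bounded distance of $f_\infty(x)=\min(s_-x,s_+x)$. The definitions give $\Delta(f)\le\Delta(f_\infty)+4\|f-f_\infty\|_\infty$. Here $\Delta(f_\infty)$ is zero if $s_-=s_+$, and is finite by ii) otherwise.

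ii) Increasing affine changes of the argument do not affect $\Delta$, so we may take $f(x)=\min(\kappa x,x)$. This function is concave, so $\Delta_1=0$.

We have $1/\kappa<\theta<1$ and $\kappa\theta=\theta+\log\kappa$. It follows that the line $u(x)=e^{1-\theta}(x+\theta)$ is tangent to $e^{\kappa x}$ at $a=1/\kappa-\theta<0$, and to $e^x$ at $b=1-\theta>0$.

Replacing $e^f$ by $u$ on $[a,b]$ gives a convex minorant of $e^f$. By Jensen's inequality, its value at $\mathbb EX$ is a lower bound on $\mathbb Ee^{f(X)}$. Equality holds when $X$ is supported on $\{a,b\}$. Therefore

$$\Delta_2=\max_{[a,b]}\,(f-\log u).$$

The function $f-\log u$ vanishes at $a$ and $b$, and it is convex on each of $[a,0]$ and $[0,b]$. Its maximum is thus $-\log u(0)=\theta-1-\log\theta$.

iii) Let $X_1=\pm A$ with equal probabilities, and let $X_2=0$. Then

$$J=\frac{f(A)+f(-A)}2=\frac{s_+-s_-}2A+O(1),$$

so $\Delta(f)=\infty$.

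Now run the constructions of Appendices D and E with $A=\lceil\log_2m\rceil$. We may assume that $m$ is large, by duplicating all edges. Fix $\epsilon$ with $11s\epsilon\le(s_+-s_-)/4$, and take $\zeta=1+2\epsilon$ and $\eta=\frac12$.

The numbers $\delta,q,n$ do not depend on $A$. Since $f(-x)\le-s_0x$ for $x\ge0$, condition (4) holds with $B=O(A)$. So $\Lambda_0=O(A)$, and the block weights have sum and common denominator $e^{O(A)}$. Consequently all values of $S,C,D$ are $O(A)$. The final instance has

$$m\le M\le e^{O(A)}=\mathrm{poly}(m),\qquad\Lambda=O(\log M).$$

By (8), its gap is at least $(s_+-s_-)A/16-O(1)$. This exceeds $\alpha\log M$ for a constant $\alpha>0$ and all large $m$. ∎

## Appendix H. Proof of Theorem 7

We use the following result (Guruswami & Raghavendra, 2009; Feldman et al., 2009). *For every fixed $\epsilon\in(0,\frac14)$, given a list of rational points with labels $\pm$, it is NP-hard to distinguish (yes) some affine halfspace classifies at least a fraction $1-\epsilon$ correctly, from (no) every affine halfspace classifies at most a fraction $\frac12+\epsilon$ correctly.*

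Choose a rational $\rho\in(0,1)$ with $T=\log(1/\rho)>G+7$, and let $\epsilon=\rho/4$. Note that $\rho T\le1$. We may assume that each label has frequency within $\epsilon$ of $\frac12$, since otherwise a constant classifier rules out the no case.

Let $D_+$ and $D_-$ be the uniform distributions on the positive and negative examples, with expectations $\mathbb E_+$ and $\mathbb E_-$. Use the points as word embeddings, with target $D_+$ and weights $D_-+\rho D_+$.

In the yes case, some halfspace $H$ has $D_+(H)\ge1-\rho$ and $D_-(H)\le\rho$. Take $h$ to be its normal vector. On the finitely many words, PLIFs make $f(\langle w,h\rangle)$ arbitrarily close to $T\cdot\mathbf 1_H(w)$. In the limit, $F\ge(1-\rho)T\ge T-1$ and $Z\le1+2\rho e^T=3$. So some PLIF achieves $\ell\le3-T$.

In the no case, every halfspace $H$ satisfies $D_+(H)-D_-(H)\le4\epsilon=\rho$. Fix an increasing $f$ and an embedding $h$, and put $Y(w)=f(\langle w,h\rangle)-\log Z$. Then

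$$\ell=-\mathbb E_+Y,\qquad\mathbb E_-e^Y+\rho\,\mathbb E_+e^Y=1.$$

Let $\bar Y$ be $Y$ clipped to $[0,T]$. On the words, each superlevel set of $Y$ is cut out by a halfspace. Integrating over the levels, and using $\bar Y\le e^Y$, gives

$$\mathbb E_+\bar Y\le\mathbb E_-\bar Y+\rho T\le2.$$

Also $Y\le\bar Y+e^{Y-T}=\bar Y+\rho e^Y$. Hence $\mathbb E_+Y\le3$, that is, $\ell\ge-3$.

The two cases differ by at least $T-6>G+1$. The weights have a polynomial common denominator and a bounded sum, so (2) completes the reduction. ∎
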